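\documentclass{article}

\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{dsfont}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\proba{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\ind{\mathds{1}}
\newcommand\eps{\varepsilon}
\newcommand\cL{\mathcal{L}}
\newcommand\cA{\mathcal{A}}
\newcommand\cM{\mathcal{M}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cJ{\mathcal{J}}
\newcommand\oP{o_{\proba}}
\newcommand\OP{O_{\proba}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Subexponential large deviations for Langevin dynamics\\ in a superquadratic homogeneous potential}
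\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study time averages of the underdamped Langevin dynamics in any dimension, with scalar friction, a homogeneous confining potential of degree $k>2$, and a perturbing force that is negligible compared with the square root of the energy. For an observable that is asymptotically homogeneous of degree $m>1$ in the energy, we prove a large deviations principle at speed $T^{1/m}$. The rate function is explicit. It involves a sharp Sobolev constant and the extreme averages of the leading part of the observable over the invariant measures of the Hamiltonian flow, which is not assumed to be integrable or ergodic. The principle is trivial when all these averages vanish. In that case, for one degree of freedom and for polynomials or signed powers, we decide whether deviations are subexponential, and give the speed and the rate function when they are. A counterexample shows that the square root in the condition on the perturbation cannot be replaced by a larger power.
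\end{abstract}

\section{Introduction}

The time average of an observable along a well confined diffusion deviates from its limit with a probability that is exponentially small in the time horizon $T$, as long as the observable does not grow too fast. Admissible growth rates can be read from a Lyapunov function, as shown by Wu~\cite{wu} and by Ferré and Stoltz~\cite{ferrestoltz}. The underdamped Langevin dynamics is a main example in both works.

For faster growth, a single large excursion can shift the whole average. In the independent case this goes back to Nagaev~\cite{nagaev}, see also~\cite{gantert}. Ferré~\cite{ferre} formulated it as a large deviations principle (LDP) for the mean of $n$ variables, with speed $n^\alpha$ and rate function $\xi|x|^\alpha$. His stated motivation was to reach stochastic differential equations and to complete the picture of~\cite{ferrestoltz}. For diffusions, such speeds were predicted by Nickelsen and Touchette~\cite{nt}, see also~\cite{meerson,smith}. The rigorous results we know of are due to Bazhba, Blanchet, Laeven and Zwart~\cite{bblz}, for the drift $-\mathrm{sign}(x)|x|^{\kappa}$ with $\kappa\in(0,1]$, and to Ferré~\cite{ferreou}, for the Ornstein--Uhlenbeck process. Both concern first order equations on the line. They cut the path into independent cycles, and rescale one cycle into a small noise problem whose optimal path, the instanton, gives the rate.

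This scheme breaks down for the Langevin dynamics in a superquadratic potential. The frequency of the oscillations diverges with the energy, so the rescaled excursion has no limit and there is no limiting instanton. One faces instead a problem of large deviations with averaging. The usual treatments of such problems need a good knowledge of the fast motion, for instance periodicity or hyperbolicity~\cite{fw,kifer}. This knowledge is out of reach for a general Hamiltonian flow with several degrees of freedom.

In this paper we solve the problem in every dimension, for scalar friction and a homogeneous potential of degree $k>2$. We allow a perturbing force of order $o(\sqrt H)$, where $H$ is the energy. This force need not be a gradient, so the invariant measure may be unknown. For an observable that scales like $H^m$ with $m>1$, we obtain an LDP at speed $T^{1/m}$ in closed form. The Hamiltonian flow enters only through a problem of ergodic optimization~\cite{jenkinson}: the rate for upward deviations depends on the largest average of the leading part of the observable over all invariant measures of the flow. The maximizing measure may be carried by an unstable periodic orbit. If all these averages vanish, the LDP is trivial. For one degree of freedom we treat this case too, for a class of observables containing polynomials and signed powers. As a consequence, $|q|^n$ and $\mathrm{sign}(q)|q|^n$ deviate at different speeds in the potential $|q|^k/k$ when $n>k$. No such difference exists for symmetric independent variables.

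The proofs use no cycles. With the Boué--Dupuis formula~\cite{bd}, we reduce both bounds to laws of large numbers for a controlled dynamics. A related idea, with deterministic shifts, was developed by Augeri~\cite{augeri}. We also borrow the high energy scaling of~\cite{rbt}, the correction of the energy by $q\cdot p$ used for instance in~\cite{wu,msh}, and correctors along the Hamiltonian flow as in~\cite{hm}. The key point of the lower bound is that every Hamiltonian orbit can be inflated and deflated at the same cost, and stabilized at negligible extra cost. The ansatz behind it is close to the scale-invariant driving of~\cite{djc}. For the upper bound, the virial identity shows that no strategy is cheaper, and a Sobolev inequality on the whole time interval handles any number of excursions at once.

Section~\ref{sec:main} contains the assumptions and the results, and Section~\ref{sec:examples} applies them to examples. The proofs are given in Section~\ref{sec:proof}, and Section~\ref{sec:discussion} discusses what is left open. Classical tools are collected in Appendix~\ref{sec:appendix}.

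\section{Large deviations at high energy}
\label{sec:main}

Let $d\geq1$, $\gamma,\beta>0$ and $\sigma=\sqrt{2\gamma/\beta}$. We consider the process $X_t=(q_t,p_t)\in\R^{2d}$ solving
\begin{equation}
\label{eq:langevin}
dq_t=p_t\,dt,\qquad dp_t=\big(-\nabla U(q_t)+b(X_t)-\gamma p_t\big)\,dt+\sigma\,dB_t,
\end{equation}
where $B$ is a standard Brownian motion and $X_0$ is a fixed point. We set $H(q,p)=|p|^2/2+U(q)$.

\begin{assumption}
\label{as:main}
The potential $U\in C^2(\R^d)$ is positive outside the origin and positively homogeneous of degree $k>2$. The force $b:\R^{2d}\to\R^d$ is locally Lipschitz, and $|b|=o(\sqrt H)$ as $H\to+\infty$.
\end{assumption}

The generator of~\eqref{eq:langevin} is
\[
\cL=\cA+(b-\gamma p)\cdot\nabla_p+\frac{\sigma^2}{2}\Delta_p,\qquad \cA=p\cdot\nabla_q-\nabla U\cdot\nabla_p .
\]
We check in Section~\ref{sec:control} that there is a unique invariant probability measure $\mu$, and that it has moments of all orders. We are interested in the deviations from $\mu(f)$ of
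\[
S_T(f)=\frac1T\int_0^Tf(X_t)\,dt .
\]

The dilations $D_E(q,p)=(E^{1/k}q,E^{1/2}p)$ satisfy $H\circ D_E=EH$. Let $\Sigma=\{H=1\}$, and let $\cM$ be the set of probability measures on $\Sigma$ that are invariant under the Hamiltonian flow generated by $\cA$. Functions on $\Sigma$ are always extended to $\R^{2d}\setminus\{0\}$ so as to be invariant under dilations.

\begin{definition}
A continuous function $f:\R^{2d}\to\R$ has degree $m>0$ if $E^{-m}f\circ D_E$ converges uniformly on $\Sigma$ as $E\to+\infty$. The limit, which may vanish, is denoted by $f_\infty$, and we set
\[
M(f)=\max_{\nu\in\cM}\ \nu(f_\infty).
\]
\end{definition}

Thus $f=H^m(f_\infty+o(1))$ at infinity. With $\mathrm{B}$ the Beta function, we define for $m>1$
\begin{equation}
\label{eq:constants}
\kappa=\frac{2k}{k+2},\qquad \rho=\frac{\gamma\kappa}{2},\qquad
\xi=\frac{\beta m}{2}\,\rho^{1/m}\left[\frac{1}{m-1}\,\mathrm{B}\Big(\frac12,\frac{m}{m-1}\Big)\right]^{1-1/m}.
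\end{equation}
Our main result reads as follows.

\begin{theorem}
\label{th:main}
Let Assumption~\ref{as:main} hold and let $f$ have degree $m>1$. Then $S_T(f)$ satisfies an LDP at speed $T^{1/m}$. The rate function vanishes at $\mu(f)$ and is given, for $x>0$, by
\[
I\big(\mu(f)\pm x\big)=
\begin{cases}
\xi\,\big(x/M(\pm f)\big)^{1/m} & \text{if } M(\pm f)>0,\\
+\infty & \text{otherwise.}
\end{cases}
\]
\end{theorem}

We can also describe how a deviation occurs.

\begin{theorem}
\label{th:cond}
In the setting of Theorem~\ref{th:main}, assume that $M(f)>0$ and fix $x>0$. Let $y_x$ be the positive multiple of $\cosh((m-1)\rho t)^{-1/(m-1)}$ such that $M(f)\int_\R y_x^{2m}=x$. Conditionally on $\{S_T(f)\geq\mu(f)+x\}$, the following limits hold in probability as $T\to+\infty$.
\begin{itemize}
\item[(i)] The energy makes a single burst:
\[
\inf_{t_0\in\R}\ \sup_{t\in[0,T]}\big|T^{-1/m}H(X_t)-y_x(t-t_0)^2\big|\longrightarrow0 .
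\]
\item[(ii)] If $M(f)$ is attained at a unique $\nu_\star\in\cM$, then $S_T(\varphi)\to\mu(\varphi)+x\,\nu_\star(\varphi_\infty)/M(f)$ for every $\varphi$ of degree $m$.
\end{itemize}
\end{theorem}

The next statement, used with $g=0$, shows that the threshold $m=1$ is the right one.

\begin{prop}
\label{prop:expo}
Let Assumption~\ref{as:main} hold and let $f$ be continuous with polynomial growth. Suppose that $|g|+|\nabla_pg|^2+|f-\cL g|\leq C(1+H)$ for some $g\in C^2(\R^{2d})$. Then the deviations of $S_T(f)$ are exponentially small:
\[
\forall\,\eps>0,\quad \limsup_{T\to+\infty}\frac1T\log\proba\big(|S_T(f)-\mu(f)|>\eps\big)<0 .
\]
\end{prop}

The LDP of Theorem~\ref{th:main} is trivial exactly when $\nu(f_\infty)=0$ for all $\nu\in\cM$. We now address this situation for $d=1$. The set $\Sigma$ is then a single periodic orbit, and we write $\langle\cdot\rangle$ for the time average along it.

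\begin{assumption}
\label{as:osc}
We have $d=1$, and $f$ is continuous with polynomial growth. There are $m>1$ and $g\in C^2(\R^2)$ such that $g$ and $f-\cL g$ have degree $m$, the derivative $\partial_pg$ has degree $m-1/2$, and $N=(\partial_pg)_\infty$ satisfies $\langle pN\rangle=0$.
\end{assumption}

The last condition is a normalization, which is reached by adding a multiple of $(1+H)^m$ to $g$. We set
\[
a=\langle(f-\cL g)_\infty\rangle,\qquad \varsigma=\sigma\langle N^2\rangle^{1/2},\qquad G_\pm=\max_\Sigma(\pm g_\infty).
\]
For a nonnegative $y\in H^1(-\infty,0)$ and $v\in L^2(-\infty,0)$, let
\[
\cJ(y,v)=\int_{-\infty}^0\Big[\frac{\beta}{2\rho}(\dot y+\rho y)^2+\frac{v^2}{2}\Big]dt,\qquad
\cF_\pm(y,v)=G_\pm\,y(0)^{2m}+\int_{-\infty}^0\big[\pm a\,y^{2m}+\varsigma\,y^{2m-1}v\big]dt .
\]

\begin{theorem}
\label{th:osc}
Let Assumptions~\ref{as:main} and~\ref{as:osc} hold. Then $S_T(f)$ satisfies an LDP at speed $T^{1/m}$. The rate function vanishes at $\mu(f)$ and is given, for $x>0$, by
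\[
I\big(\mu(f)\pm x\big)=\xi_\pm\,x^{1/m},\qquad \xi_\pm=\inf\big\{\cJ(y,v):\ \cF_\pm(y,v)=1\big\}\in(0,+\infty].
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item On each side of the mean, the rate function has the form found in~\cite{ferre} for independent variables, with $\alpha=1/m$. Its coefficient is not a tail coefficient of $\mu$. For $b=0$, the measure $\mu\propto\e^{-\beta H}$ does not depend on $\gamma$, while $\xi$ is proportional to $\gamma^{1/m}$.
\item In Theorem~\ref{th:main}, the force $b$ only affects the centre $\mu(f)$.
\item Assumption~\ref{as:main} allows every force $b(q)$ that is affine in the position. For $d=1$, it covers all confining polynomial potentials of degree four, since a translation removes the cubic term.
\item The term $G_\pm y(0)^{2m}$ in $\cF_\pm$ comes from an excursion that is still going on at time $T$. Its last, incomplete, oscillation contributes at the same order as all the previous ones together.
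\end{itemize}
\end{remark}

\section{Applications}
\label{sec:examples}

We begin with one degree of freedom. A function $f$ is called homogeneous of degree $n$ if $f\circ D_E=E^nf$ for all $E>0$. Every polynomial in $(q,p)$ is a finite sum of such functions.

\begin{prop}[Polynomials of one oscillator]
\label{prop:poly}
Let Assumption~\ref{as:main} hold with $d=1$. Let $f=\sum_if_i$ be a finite sum of non-zero $C^1$ homogeneous functions with distinct degrees $n_i$. Set
\[
m_i=n_i\ \text{ if }\langle f_i\rangle\neq0,\qquad m_i=n_i-\frac12+\frac1k\ \text{ if }\langle f_i\rangle=0,\qquad m=\max_im_i .
\]
If $m\leq1$, the deviations of $S_T(f)$ are exponentially small. If $m>1$, Theorem~\ref{th:osc} applies with this $m$, and $\min(\xi_+,\xi_-)<+\infty$.
\end{prop}

\begin{prop}[Powers of the position]
\label{prop:powers}
Let Assumption~\ref{as:main} hold with $d=1$ and $U(q)=|q|^k/k$, and let $n>0$.
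\begin{itemize}
\item For $f=|q|^n$, deviations are exponentially small if $n\leq k$. If $n>k$, Theorem~\ref{th:main} holds at speed $T^{k/n}$ with
\[
M(f)=-M(-f)=M_{n,k}:=k^{n/k}\,\mathrm{B}\Big(\frac{n+1}{k},\frac12\Big)\Big/\mathrm{B}\Big(\frac1k,\frac12\Big).
\]
\item For $f=\mathrm{sign}(q)|q|^n$, deviations are exponentially small if $n\leq 3k/2-1$. Otherwise, Theorem~\ref{th:osc} holds at speed $T^{2k/(2n+2-k)}$ with $\xi_+=\xi_-<+\infty$.
\end{itemize}
\end{prop}

For the quartic oscillator with $b=0$, the speed is thus $T^{4/7}$ for $|q|^7$ and $T^{2/3}$ for $q^7$. The deviations of $q^5$ are exponentially small, although $q^5$ has no exponential moment under $\mu$.

\begin{proof}[Proof of Propositions~\ref{prop:poly} and~\ref{prop:powers}]
Let $(Q,P)(\tau)$ be the Hamiltonian motion on $\Sigma$, and $\Theta$ its period. The map $(\ell,\tau)\mapsto(\ell Q(\tau),\ell^{k/2}P(\tau))$ has Jacobian $-k\ell^{k/2}$, and is a $C^2$ diffeomorphism from $(0,+\infty)\times\R/\Theta\mathbb{Z}$ onto $\R^2\setminus\{0\}$. In these coordinates, $H=\ell^k$ and $\cA=\ell^{k/2-1}\partial_\tau$.

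If $\langle f_i\rangle=0$, let $\Gamma_i$ be a primitive of $f_i(Q,P)$. It is periodic and $C^2$. The function $g_i=\ell^{km_i}\Gamma_i(\tau)$ is homogeneous of degree $m_i$ and solves $\cA g_i=f_i$. If $m_i>1$, we choose the constant in $\Gamma_i$ so that $\langle p\,\partial_pg_i\rangle=0$. Let $g$ be the sum of the $g_i$, smoothly cut off near the origin. Outside a compact set,
\[
f-\cL g=\sum_{\langle f_i\rangle\neq0}f_i+(\gamma p-b)\,\partial_pg-\frac{\sigma^2}{2}\partial_p^2g .
\]
Hence Proposition~\ref{prop:expo} applies if $m\leq1$, and Assumption~\ref{as:osc} holds if $m>1$.

Let $m>1$. If $m_i=m$ for some $i$ with $\langle f_i\rangle=0$, then $g_\infty$ is not constant, so $G_+$ or $G_-$ is positive. The corresponding $\cF_\pm(y,0)$ is positive for $y(t)=\e^{Lt}$ with $L$ large. Otherwise, $g_\infty=0$ and $a\neq0$. In both cases one of $\cF_\pm$ takes a positive value, and the corresponding $\xi_\pm$ is finite by homogeneity.

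We turn to powers. The case $n\leq k$ is Proposition~\ref{prop:expo} with $g=0$, so let $n>k$. Under $\langle\cdot\rangle$, the position has a density proportional to $(1-U(q))^{-1/2}$. Thus $U(q)$ has the Beta law of parameters $(1/k,1/2)$, which gives $M_{n,k}$. The signed power has zero average, so Proposition~\ref{prop:poly} applies with $m=(2n+2-k)/(2k)$. The primitive $\Gamma$ with $\Gamma(\tau+\Theta/2)=-\Gamma(\tau)$ makes $g_\infty$ odd and $N$ even under $(q,p)\mapsto(-q,-p)$. Then $a=\gamma\langle pN\rangle=0$ and $G_+=G_-$, whence $\xi_+=\xi_-$.
\end{proof}

With several degrees of freedom, the maximum in $M(f)$ selects a mode of oscillation.

\begin{prop}[Coupled quartic oscillators]
\label{prop:lattice}
\begin{itemize}
\item[(i)] Let $U=\frac14\sum_{i=1}^dq_i^4$ and $b=-\Lambda q$ for an arbitrary matrix $\Lambda$. For $n>4$, Theorem~\ref{th:main} applies with $m=n/4$ to the two observables below, and
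\[
M\Big(\sum_i|q_i|^n\Big)=M_{n,4},\qquad M\Big(\Big|\sum_iq_i\Big|^n\Big)=d^{3n/4}M_{n,4}.
\]
\item[(ii)] Let $d=2$, $U=\frac14(q_1^4+q_2^4)+q_1^2q_2^2$ and $f=(p_1^2/2+q_1^4/4)^m$ with $m>1$. Then $M(f)=1$, and the unique maximizing measure is carried by the periodic orbit $\Sigma\cap\{q_2=p_2=0\}$.
\end{itemize}
\end{prop}

\begin{proof}
In~(i) it is enough to consider ergodic measures $\nu$. The energies $E_i$ of the oscillators are then constant, with sum one, and $\nu(|q_i|^n)=E_i^{n/4}M_{n,4}$. The first maximum is reached when a single oscillator moves. For the second one, Minkowski's inequality gives the bound $M_{n,4}(\sum_iE_i^{1/4})^n\leq d^{3n/4}M_{n,4}$, which the synchronous motion attains. In~(ii), we have $f\leq1$ on $\Sigma$, with equality exactly on the given orbit.
\end{proof}

In~(ii), the Hamiltonian is not analytically integrable and the maximizing orbit is exponentially unstable~\cite{yoshida}. The microcanonical average of $f$ is smaller than one, so averaging with the microcanonical measure would give a wrong rate. Our last example shows that the exponent $1/2$ in Assumption~\ref{as:main} cannot be increased, even for gradient forces.

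\begin{prop}[Stronger perturbations]
\label{prop:sharp}
Let $d=2$, $U=(|q_1|^k+|q_2|^k)/k$ and $1+k/2<j<k$. Let $b=-\nabla W$ with $W=|q_1-q_2|^j/j$, so that $|b|\leq CH^{(j-1)/k}$. The function $f=p_1\,\partial_{q_1}W$ has degree $m=1/2+(j-1)/k>1$ and $M(f)>0$. However, the deviations of $S_T(f)$ are exponentially small, so the conclusion of Theorem~\ref{th:main} fails.
\end{prop}

\begin{proof}
Let $Q$ be the motion of one oscillator at energy $1/2$. Along the orbit $q(\tau)=(Q(\tau+s),Q(\tau))$, let $w(s)$ be the average of $W$. The average of $f$ is then $w'(s)$. Since $w$ is periodic and not constant, $M(f)>0$.

Next, $g=-p_1^2/2-|q_1|^k/k$ satisfies $f-\cL g=\sigma^2/2-\gamma p_1^2$. The proof of Proposition~\ref{prop:expo} uses the growth of $b$ only for non-explosion and for the identity~\eqref{eq:virialdrift}. Both remain true once $W$ is added to $H$, because $W\geq0$ and $q\cdot\nabla W=jW=o(H)$. The conclusion of Proposition~\ref{prop:expo} therefore holds.
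\end{proof}

\section{Proofs of the main results}
\label{sec:proof}

We first set up the controlled dynamics. We then prove the lower and upper bounds of Theorem~\ref{th:main}, and finally Theorems~\ref{th:cond} and~\ref{th:osc}. An event holds with high probability (w.h.p.) if its probability tends to one as $T\to+\infty$. The norm of $L^j(0,T)$ is written $\|\cdot\|_j$. The constants $C,c>0$ depend neither on $T$ nor on the cut-off levels $K$ and $\eta$ introduced below. The terms $o(1)$ and $\oP(1)$ are understood with these levels fixed.

\subsection{The controlled dynamics}
\label{sec:control}

Equation~\eqref{eq:langevin} can be solved with any continuous path $w$ in place of $B$. Indeed, with $\tilde p=p-\sigma w$, the time derivative of $H(q,\tilde p)$ is at most $C_w(1+H(q,\tilde p))$ on bounded intervals, which excludes explosion. The solution depends continuously on $w$ and $X_0$. A \emph{control} is a progressively measurable process $u$ with paths in $L^2(0,T;\R^d)$, and its \emph{cost} is $\frac12\|u\|_2^2$. We denote by $X^u$ the solution driven by $B+\int_0^\cdot u$.

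Fix an energy scale $E=E_T$ with $E\to+\infty$ and $E=o(T)$. A family of controls indexed by $T$ has \emph{budget} $\lambda>0$ if its cost is almost surely at most $\lambda E$.

\begin{lemma}
\label{lem:budget}
Let $\cE_T$ be Borel sets of paths on $[0,T]$.
\begin{itemize}
\item[(i)] If $\proba(X^u\in\cE_T)\to1$ for some family with budget $\lambda$, then $\liminf E^{-1}\log\proba(X\in\cE_T)\geq-\lambda$.
\item[(ii)] If $\proba(X^u\in\cE_T)\to0$ for every family with budget $\lambda$, then $\limsup E^{-1}\log\proba(X\in\cE_T)\leq-\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\cite[Theorem~3.1]{bd}, every bounded Borel functional $F$ satisfies
\[
-\log\E\big[\e^{-F(X)}\big]=\inf_u\ \E\Big[\frac12\|u\|_2^2+F(X^u)\Big].
\]
For~(i), the choice $F=2\lambda E\ind_{\cE_T^c}$ gives $\proba(X\in\cE_T)+\e^{-2\lambda E}\geq\e^{-\lambda E(1+o(1))}$.

For~(ii), take $F=\lambda E\ind_{\cE_T^c}$. Given $u$, let $u'$ be the control switched off when its cost reaches $\lambda E$. If $X^{u'}\notin\cE_T$, then either $u$ costs at least $\lambda E$, or $u=u'$ and $F(X^u)=\lambda E$. Hence $-\log\proba(X\in\cE_T)\geq\lambda E\inf_{u'}\proba(X^{u'}\notin\cE_T)$. The infimum tends to one, as is seen by applying the hypothesis to almost minimizers.
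\end{proof}

From now on, when a family of controls is given, $X$ and $S_T$ refer to the controlled process. Constants may depend on the budget.

\subsubsection*{The amplitude}

Since $q\cdot p=O(H^{1/2+1/k})$, we can choose $C_0$ such that
\[
R=\Big(H+\frac{2\rho}{k}\,q\cdot p+C_0\Big)^{1/2}\geq1 .
\]
Then $R^2/H\to1$ at infinity, and $\nabla_pR$ is bounded. The coefficient of $q\cdot p$ is dictated by the virial identity
\begin{equation}
\label{eq:virial}
\cA(q\cdot p)=|p|^2-kU=\Big(1+\frac k2\Big)\big(|p|^2-\kappa H\big).
\end{equation}
Indeed $\gamma-2\rho/k=\rho$, so that
\begin{equation}
\label{eq:virialdrift}
\cL(R^2)=-\gamma|p|^2+\frac{2\rho}{k}\big(|p|^2-kU\big)+o(H)=-2\rho H+o(H).
\end{equation}
Writing $R_t=R(X_t)$, we obtain
\begin{equation}
\label{eq:dR}
dR_t=\cL R(X_t)\,dt+\sigma\nabla_pR(X_t)\cdot(u_t\,dt+dB_t),\qquad \cL R=-\rho R+o(R)\ \text{ at infinity}.
\end{equation}
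In particular $\cL R\leq-\rho R/2+C$. By variation of constants, $R_t\leq Y_t+Z_t$ with
\[
Y_t=C\int_0^t\e^{-\rho(t-s)/2}|u_s|\,ds,\qquad Z_t=C+\sigma\Big|\int_0^t\e^{-\rho(t-s)/2}\,\nabla_pR(X_s)\cdot dB_s\Big| .
\]
Young's inequality gives $\|Y\|_2+\|Y\|_\infty\leq C\sqrt E$. For $t\in[i,i+1]$, the stochastic integral in $Z_t$ is a bounded multiple of the martingale $\int_0^t\e^{-\rho(i+1-s)/2}\nabla_pR\cdot dB_s$, whose bracket is bounded uniformly in $i$. The exponential martingale inequality yields
\begin{equation}
\label{eq:Z}
\proba\Big(\sup_{[i,i+1]\cap[0,T]}Z>z\Big)\leq C\e^{-cz^2},\qquad\text{hence}\qquad \|Z\|_\infty\leq\log T\quad\text{w.h.p.}
\end{equation}
Since $R\leq2\max(Y,Z)$, for $j\geq2$ and $1\leq K\leq L\leq+\infty$ we have
\begin{equation}
\label{eq:layer}
\int_0^TR_t^j\,\ind_{\{K\leq R_t\leq L\}}\,dt\leq C\min(L,\sqrt E)^{j-2}E+2^j\int_0^TZ_t^j\,\ind_{\{2Z_t\geq K\}}\,dt .
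\end{equation}
By~\eqref{eq:Z}, the last term has expectation at most $CT\e^{-cK^2}$.

For $u=0$, all the moments of $R_t$ are thus bounded in time. The Krylov--Bogoliubov argument provides an invariant probability measure $\mu$ with finite moments. By Girsanov's theorem and non-explosion, the transition probabilities are equivalent to those of the Gaussian process $dq=p\,dt$, $dp=\sigma\,dB$, and hence to the Lebesgue measure. Distinct ergodic measures being mutually singular, $\mu$ is unique.

\subsubsection*{Low energies do not feel the control}

For $g\in C^2(\R^{2d})$, Itô's formula reads
\begin{equation}
\label{eq:ito}
S_T(\cL g)=\frac{g(X_T)-g(X_0)}{T}-\frac\sigma T\int_0^T\nabla_pg(X_t)\cdot(u_t\,dt+dB_t).
\end{equation}
Applied to the stationary uncontrolled process, it shows that $\mu(\cL g)=0$ whenever $g$, $\nabla_pg$ and $\cL g$ have polynomial growth.

\begin{lemma}
\label{lem:lln}
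For any family of controls with budget $\lambda$, and any continuous $\varphi$ with $|\varphi|\leq CR^2$, we have $S_T(\varphi)\to\mu(\varphi)$ in probability.
\end{lemma}

\begin{proof}
By~\eqref{eq:layer}, $\E[S_T(R^2)]\leq C$. The laws of the random measures $\frac1T\int_0^T\delta_{X_t}dt$ are therefore tight. For $g\in C_c^\infty$, \eqref{eq:ito} and the Cauchy--Schwarz inequality give $S_T(\cL g)=\OP(\sqrt{E/T})$. Using a countable dense family of test functions, any limit in law $\tilde\mu$ almost surely satisfies $\tilde\mu(\cL g)=0$ for all $g\in C_c^\infty$. Echeverría's theorem (see Appendix~\ref{sec:appendix}) implies $\tilde\mu=\mu$. This proves the claim for bounded $\varphi$. The general case follows by truncation, using~\eqref{eq:layer} with $j=2$ and $K$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expo}]
Consider a family with budget $1$. Lemma~\ref{lem:lln} gives $S_T(f-\cL g)\to\mu(f)$. Moreover $g(X_T)=\OP(E)$ and $\E\int_0^T|\nabla_pg|^2dt\leq CT$, so $S_T(\cL g)\to0$ by~\eqref{eq:ito}. By Lemma~\ref{lem:budget}, the uncontrolled probability $\pi_T$ of a deviation larger than $\eps$ is at most $\e^{-E/2}$ for large $T$. This holds for every scale $E\to+\infty$ with $E=o(T)$. If we had $\log\pi_T=o(T)$ along a sequence, the choice $E=2|\log\pi_T|+\sqrt T$ along that sequence would give a contradiction.
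\end{proof}

In the rest of the paper $m>1$, and we set
\[
E=T^{1/m},\qquad \omega=E^{1/2-1/k},\qquad r_t=\frac{R_t}{\sqrt E},\qquad \hat u_t=\frac{u_t}{\sqrt E}.
\]
The number $\omega$ is the order of the frequency at energy $E$. It satisfies $1\ll\omega\ll\sqrt E$. Fix $\eta\in(0,1)$. By~\eqref{eq:Z}, w.h.p.\ $R_t\leq2Y_t$ whenever $r_t\geq\eta$, so that
\begin{equation}
\label{eq:apriori}
\|r\|_\infty\leq C\qquad\text{and}\qquad\int_0^Tr_t^2\,\ind_{\{r_t\geq\eta\}}\,dt\leq C\qquad\text{w.h.p.}
\end{equation}
In particular, the time spent in $\{r\geq\eta\}$ is at most $C\eta^{-2}$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,+\infty)$.

\begin{lemma}
\label{lem:split}
If $f$ has degree $m$ then, for any family with budget $\lambda$,
\[
\Big|S_T(f)-\mu(f)-\int_0^T\chi(r_t)\,r_t^{2m}f_\infty(X_t)\,dt\Big|\leq C\eta^{2m-2}+\oP(1).
\]
\end{lemma}

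\begin{proof}
Let $0\leq\theta_K\leq1$ be continuous, equal to $1$ on $\{R\leq K\}$ and to $0$ on $\{R\geq K+1\}$. We split $f$ according to the weights $\theta_K$, $1-\theta_K-\chi(r)$ and $\chi(r)$.

The average of the first part tends to $\mu(f\theta_K)$ by Lemma~\ref{lem:lln}. For large $T$, the second part is bounded by $CR^{2m}\ind_{\{K\leq R\leq2\eta\sqrt E\}}$. By~\eqref{eq:layer} and $E^m=T$, its average is at most $C\eta^{2m-2}$ plus a variable with expectation at most $C\e^{-cK^2}$. Finally, $f(X)/T=r^{2m}(f_\infty(X)+o(1))$ uniformly on $\{r\geq\eta\}$, and the error integrates to $\oP(1)$ by~\eqref{eq:apriori}. We conclude by letting $K\to+\infty$ after $T\to+\infty$.
\end{proof}

\subsection{The lower bound}
\label{sec:lower}

We build a control that makes the deviation typical. There are two steps:
\begin{itemize}
\item show that the noisy dynamics can follow any path of energy $O(E)$ at negligible extra cost;
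\item construct a cheap path by slowly dilating a maximizing orbit.
\end{itemize}

\subsubsection*{Following a prescribed path}

The force needed to produce a $C^2$ path $\bar q$, in the absence of noise and of $b$, is
\[
\mathcal{N}(\bar q)=\ddot{\bar q}+\gamma\dot{\bar q}+\nabla U(\bar q).
\]

\begin{lemma}
\label{lem:track}
Let $[t_0,t_1]\subset[0,T]$ have a fixed length $L>1$. Let $\bar q$ be a deterministic $C^2$ path on $[t_0,t_1]$, depending on $T$, which vanishes on $[t_0,t_0+1]$ and satisfies $H(\bar q,\dot{\bar q})\leq CE$. There is a control $u$, vanishing outside $[t_0,t_1]$, such that uniformly on this interval
\[
|q-\bar q|+|p-\dot{\bar q}|=\OP(1),\qquad \sigma u=\mathcal{N}(\bar q)+\oP(\sqrt E).
\]
If $t_1=T$, or if $\bar q(t_1)=\dot{\bar q}(t_1)=0$, then $r=\oP(1)$ uniformly on $[0,T]\setminus[t_0,t_1]$.
\end{lemma}

\begin{proof}
No control acts before $t_0$, so $X_{t_0}=\OP(1)$. Take a smooth function $\theta$ equal to $1$ near $0$ and to $0$ on $[1,+\infty)$, and set
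\[
q^0_t=\theta(t-t_0)\big(q_{t_0}+(t-t_0)p_{t_0}\big),\qquad z_t=\frac\sigma\omega\int_{t_0}^t\sin\big(\omega(t-s)\big)\,dB_s .
\]
Then $d\dot z=-\omega^2z\,dt+\sigma\,dB$. Expanding the sine and using Doob's inequality gives $\sup_{[t_0,t_1]}(\omega|z|+|\dot z|)=\OP(1)$. On $[t_0,t_1]$, define
\[
q=\bar q+q^0+z,\qquad p=\dot q,\qquad \sigma u=\ddot{\bar q}+\ddot q^{\,0}-\omega^2z+\nabla U(q)-b(q,p)+\gamma p .
\]
The process $u$ is adapted and $(q,p)$ solves the controlled equation, so $(q,p)=X^u$.

On $[t_0,t_0+1]$ we have $\nabla U(q)-\nabla U(\bar q)=\OP(1)$. Afterwards $q^0=0$, and the Hessian of $U$ is $O(\omega^2)$ on balls of radius $O(E^{1/k})$. This difference is then $\OP(\omega)$, and so is $\omega^2z$. Finally $b(q,p)=\oP(\sqrt E)$ by Assumption~\ref{as:main}. Since $\omega=o(\sqrt E)$, the estimate on $u$ follows.

For the last claim, $R_t\leq Z_t$ before $t_0$. After $t_1$, variation of constants from time $t_1$ gives $R_t\leq R_{t_1}+2\|Z\|_\infty$. We conclude with~\eqref{eq:Z}.
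\end{proof}

If the cost of this control, divided by $E$, converges in probability to a limit smaller than $\lambda$, we switch the control off when its cost reaches $\lambda E$. This gives a family with budget $\lambda$, and w.h.p.\ changes nothing. We do so below without further mention.

\subsubsection*{Dilating a maximizing orbit}

By Lemma~\ref{lem:split} with $u=0$, the uncontrolled average converges in probability to $\mu(f)$. Up to changing $f$ into $-f$, it remains to prove the lower bound near $\mu(f)+x$, for $x>0$ and $M(f)>0$. For $y\in H^1(\R)$, let
\[
J(y)=\frac{\beta}{2\rho}\int_\R(\dot y+\rho y)^2\,dt=\frac{\beta}{2\rho}\int_\R(\dot y^2+\rho^2y^2)\,dt .
\]
By Lemma~\ref{lem:sobolev}, $\xi$ is the best constant in
\begin{equation}
\label{eq:sobolev}
J(y)\geq\xi\Big(\int_\R|y|^{2m}\,dt\Big)^{1/m},
\end{equation}
and it is attained by the smooth positive function $y_x$.

Let $\lambda>\xi(x/M(f))^{1/m}$. We multiply $y_x$ by the power $k/2$ of a wide smooth cut-off, then translate and normalize. This gives a $C^1$ function $y=\zeta^{k/2}$, with $\zeta$ smooth, positive on some interval $(1,L)$ and zero elsewhere, such that
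\[
M(f)\int_\R y^{2m}\,dt=x,\qquad J(y)<\lambda .
\]
By Lemma~\ref{lem:ergodic}, there is a Hamiltonian orbit $(Q,P)$ on $\Sigma$ along which $f_\infty$ has time average $M(f)$. By~\eqref{eq:virial}, $|P|^2$ has time average $\kappa$, as on every orbit of $\Sigma$. We set
\begin{equation}
\label{eq:ansatz}
\ell=E^{1/k}\zeta,\qquad \dot\tau=\ell^{k/2-1}=\omega\,\zeta^{k/2-1},\qquad \bar q=\ell\,Q(\tau),
\end{equation}
with $\tau(0)=0$. Since $\ell^{k/2}=\sqrt E\,y$, we have $\dot{\bar q}=\sqrt E\,y\,P(\tau)+\dot\ell\,Q(\tau)$, so $\bar q$ is $C^2$. Differentiating again,
\[
\ddot{\bar q}=-\ell^{k-1}\nabla U(Q(\tau))+\Big(1+\frac2k\Big)\sqrt E\,\dot y\,P(\tau)+\ddot\ell\,Q(\tau).
\]
By homogeneity, the first term is exactly $-\nabla U(\bar q)$. Therefore
\begin{equation}
\label{eq:force}
\mathcal{N}(\bar q)=\frac{2\sqrt E}{\kappa}(\dot y+\rho y)\,P(\tau)+O(E^{1/k}).
\end{equation}

We apply Lemma~\ref{lem:track} on $[0,L]$. By Lemma~\ref{lem:fast} and the identity $\sigma^2\kappa=4\rho/\beta$,
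\[
\frac{\|u\|_2^2}{2E}\longrightarrow\frac{2}{\sigma^2\kappa}\int_\R(\dot y+\rho y)^2\,dt=J(y)<\lambda
\]
in probability. Moreover $r-y\to0$ uniformly on $[0,T]$, and $f_\infty(X)-f_\infty(Q(\tau),P(\tau))\to0$ uniformly on $\{y\geq\eta/2\}$. By Lemma~\ref{lem:fast} again, the integral in Lemma~\ref{lem:split} converges to $M(f)\int\chi(y)y^{2m}$. The control does not depend on $\eta$, so letting $\eta\to0$ shows that $S_T(f)\to\mu(f)+x$ in probability.

Lemma~\ref{lem:budget}(i) now gives the lower bound $-\lambda$ for every neighbourhood of $\mu(f)+x$. It remains to let $\lambda$ decrease to $\xi(x/M(f))^{1/m}$.

\subsection{The upper bound}
\label{sec:upper}

We now consider an arbitrary family of controls with budget $\lambda$.

\subsubsection*{One-sided averaging}

Time averages at high energy need not converge, but they can be bounded from above.

\begin{lemma}
\label{lem:average}
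Let $F\in C(\Sigma)$ and $F^\star=\max_{\nu\in\cM}\nu(F)$. Let $\theta\geq0$ be smooth on $[0,+\infty)$ and vanish near $0$. Then
\[
\sup_{0\leq s\leq s'\leq T}\ \int_s^{s'}\theta(r_t)\big(F(X_t)-F^\star\big)\,dt=\oP(1).
\]
\end{lemma}

\begin{proof}
Let $\hat X=(\hat q,\hat p)=D_{1/E}X$ and $\hat r=H(\hat X)^{1/2}$. By~\eqref{eq:apriori}, we may assume that $\theta$ has compact support. Also $\|r-\hat r\|_\infty=\oP(1)$, and the time during which $r$ or $\hat r$ lies in this support is $\OP(1)$. We can thus replace $r$ by $\hat r$.

Given $\eps>0$, Lemma~\ref{lem:ergodic} provides a smooth $h$ with $F-F^\star\leq\eps+\cA h$ on $\Sigma$. Extend $h|_\Sigma$ by dilation invariance and set $\Psi=\theta(\sqrt H)H^{1/k-1/2}h$. This is a $C^2$ function with compact support. The field $\cA$ is tangent to the level sets of $H$, and $H^{1/k-1/2}\cA h$ is invariant under dilations. Hence
\[
\theta(\sqrt H)\,(F-F^\star)\leq\eps\,\theta(\sqrt H)+\cA\Psi .
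\]
The rescaled process solves
\[
d\hat q=\omega\hat p\,dt,\qquad d\hat p=-\omega\nabla U(\hat q)\,dt+\big(E^{-1/2}b(X)-\gamma\hat p+\sigma\hat u\big)\,dt+\sigma E^{-1/2}\,dB .
\]
Itô's formula then gives, for all $s\leq s'$,
\[
\omega\Big|\int_s^{s'}\cA\Psi(\hat X_t)\,dt\Big|\leq C_\Psi+C_\Psi\int_0^T(1+|\hat u_t|)\ind_{\{\hat X_t\in\mathrm{supp}\,\Psi\}}\,dt+\frac{2\sigma}{\sqrt E}\sup_{t\leq T}\Big|\int_0^t\nabla_p\Psi(\hat X)\cdot dB\Big| .
\]
The time spent in the support of $\Psi$ is $\OP(1)$, and $\|\hat u\|_2\leq C$. So the first integral on the right is $\OP(1)$. The bracket of the martingale is $\OP(1)$, and so is its supremum. Since $\omega\to+\infty$ and $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsubsection*{A scalar equation for the amplitude}

Let $e_1=p/\sqrt{\kappa H}$. By~\eqref{eq:virial}, $\nu(|e_1|^2)=1$ for every $\nu\in\cM$. Divide $[0,T]$ into blocks of equal length $\delta\in[\eta^2/2,\eta^2]$. Let $\Pi$ be the orthogonal projection of $L^2(0,T)$ onto functions that are constant on each block. We define
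\begin{equation}
\label{eq:defy}
w_1=\chi(r)\,e_1(X)\cdot\hat u,\qquad v_1=\Pi w_1,\qquad y(t)=\sqrt{\frac\rho\beta}\,\Big|\int_{-\infty}^t\e^{-\rho(t-s)}v_1(s)\,ds\Big| ,
\end{equation}
where $v_1=0$ outside $[0,T]$. Then $y\in H^1(\R)$ and $\frac\beta\rho(\dot y+\rho y)^2=v_1^2$ almost everywhere.

\begin{lemma}
\label{lem:shape}
We have $J(y)\leq\lambda+\oP(1)$. Moreover, for each $j>2$, w.h.p.
\[
\|r-y\|_\infty\leq C\eta,\qquad \|r\ind_{\{r\geq\eta\}}-y\|_j\leq C\eta^{1-2/j}.
\]
\end{lemma}

\begin{proof}
On each block $\Delta$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:block}
\int_\Delta v_1^2\,dt\leq\Big(\frac1\delta\int_\Delta\chi(r)^2|e_1(X)|^2\,dt\Big)\int_\Delta|\hat u|^2\,dt .
\end{equation}
By Lemma~\ref{lem:average}, the first factor is at most $1+\oP(1)$, uniformly over the blocks. Summing yields $J(y)=\frac12\|v_1\|_2^2\leq\lambda+\oP(1)$.

Next, let $\psi(r)=\int_0^r\chi$, so that $|r-\psi(r)|\leq2\eta$ and $|r\chi(r)-\psi(r)|\leq2\eta$. On $\{r\geq\eta\}$, we have $\sigma\nabla_pR=\sqrt{\rho/\beta}\,e_1+o(1)$ uniformly. By~\eqref{eq:dR} and Itô's formula,
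\[
d\psi(r_t)=\Big(-\rho\,\psi(r_t)+\sqrt{\rho/\beta}\;w_1(t)+\epsilon_t\Big)dt+\frac{\sigma}{\sqrt E}\,\chi(r_t)\nabla_pR(X_t)\cdot dB_t ,
\]
where $|\epsilon_t|\leq2\rho\eta+o(1)(1+r_t+|\hat u_t|)$. We apply variation of constants, noting that $\psi(r_0)=0$ for large $T$. The term $\epsilon_t$ contributes at most $2\eta+\oP(1)$ in uniform norm. The stochastic term contributes $\OP(E^{-1/2}\log T)$, as in~\eqref{eq:Z}.

It remains to replace $w_1$ by $v_1$. The kernel $k_t(s)=\e^{-\rho(t-s)}\ind_{\{s\leq t\}}$ takes values in $[0,1]$ and has total variation at most $2$. Hence $\|k_t-\Pi k_t\|_2^2\leq2\delta$, and
\[
\Big|\int_0^Tk_t\,(w_1-v_1)\,ds\Big|=\Big|\int_0^T(k_t-\Pi k_t)\,w_1\,ds\Big|\leq C\eta .
\]
This proves the uniform bound. Finally, $r\ind_{\{r\geq\eta\}}$ and $y$ are w.h.p.\ bounded in $L^2$, by~\eqref{eq:apriori} and the bound on $J(y)$. The last estimate follows by interpolation between $L^2$ and $L^\infty$.
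\end{proof}

\subsubsection*{Conclusion}

By~\eqref{eq:apriori} and Lemma~\ref{lem:shape} with $j=2m$, w.h.p.
\begin{equation}
\label{eq:mass}
\Big|\int_0^T\chi(r)\,r^{2m}\,dt-\int_0^Ty^{2m}\,dt\Big|\leq C\eta^c .
\end{equation}
We combine this with Lemma~\ref{lem:split}, and with Lemma~\ref{lem:average} for $F=f_\infty$ and $\theta(r)=\chi(r)r^{2m}$. Writing $M^+=\max(M(f),0)$, we obtain w.h.p.
\begin{equation}
\label{eq:final}
S_T(f)-\mu(f)\leq M^+\int_\R y^{2m}\,dt+C\eta^c,\qquad J(y)\leq\lambda+\eta .
\end{equation}
By~\eqref{eq:sobolev}, the integral is at most $((\lambda+\eta)/\xi)^m$.

Let $x>0$ and choose $\lambda$ with $M^+(\lambda/\xi)^m<x$. Taking $\eta$ small, we see that the event $\{S_T(f)\geq\mu(f)+x\}$ has vanishing probability for every family with budget $\lambda$. Lemma~\ref{lem:budget}(ii) and optimization in $\lambda$ give, for the uncontrolled process,
\[
\limsup_{T\to+\infty}\ T^{-1/m}\log\proba\big(S_T(f)\geq\mu(f)+x\big)\leq-I\big(\mu(f)+x\big).
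\]
The lower tail is handled with $-f$. Since $I$ is monotone on each side of $\mu(f)$, the upper bound follows for all closed sets. This proves Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:cond}}

Let $I_x=\xi(x/M(f))^{1/m}$. By Theorem~\ref{th:main}, the conditioning event has probability $\e^{-E(I_x+o(1))}$.

Fix $\eps>0$. By Lemma~\ref{lem:sobolev}, there is $\eps'>0$ with the following property: any nonnegative $y\in H^1(\R)$ with $J(y)\leq I_x+2\eps'$ and $M(f)\int y^{2m}\geq x-\eps'$ is within uniform distance $\eps/2$ of a translate of $y_x$. Let $\cE_T$ be the event that $S_T(f)\geq\mu(f)+x$ and $\inf_{t_0}\|r-y_x(\cdot-t_0)\|_\infty>\eps$. By~\eqref{eq:final} and Lemma~\ref{lem:shape} with $\eta$ small, $\cE_T$ has vanishing probability for every family with budget $I_x+\eps'$. By Lemma~\ref{lem:budget}(ii), its uncontrolled probability is negligible compared with that of the conditioning event. Since $R^2/H\to1$, this proves~(i).

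For~(ii), the maximizing measures of $f+\eps\varphi$ converge to $\nu_\star$ as $\eps\to0$, by compactness of $\cM$ and uniqueness. Hence $M(f+\eps\varphi)=M(f)+\eps\,\nu_\star(\varphi_\infty)+o(\eps)$. If $x'>x\,\nu_\star(\varphi_\infty)/M(f)$, then for small $\eps>0$
\[
\frac{x+\eps x'}{M(f+\eps\varphi)}>\frac{x}{M(f)} .
\]
Theorem~\ref{th:main}, applied to $f+\eps\varphi$, shows that the event $\{S_T(f)\geq\mu(f)+x,\ S_T(\varphi)\geq\mu(\varphi)+x'\}$ is negligible compared with the conditioning event. The same argument with $-\varphi$ ends the proof.

\subsection{Proof of Theorem~\ref{th:osc}}

We have
\[
\int_{-\infty}^0(\dot y+\rho y)^2\,dt=\int_{-\infty}^0(\dot y^2+\rho^2y^2)\,dt+\rho\,y(0)^2 .
\]
Thus $\cJ$ controls the squared norm of $H^1\times L^2$. The functionals $\cF_\pm$ are continuous for this norm and homogeneous of order $2m$. It follows that $\xi_\pm>0$ and
\begin{equation}
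\label{eq:FJ}
\cF_\pm\leq(\cJ/\xi_\pm)^m .
\end{equation}
Changing $(f,g)$ into $(-f,-g)$ exchanges the two signs, so we only treat deviations above $\mu(f)$.

Set $e_2=-\sigma N/\varsigma$ if $\varsigma>0$, and $e_2=0$ otherwise. In both cases $-\sigma N=\varsigma e_2$ and $\langle e_1e_2\rangle=0$. If $\varsigma>0$ then $\langle e_2^2\rangle=1$.

Consider a family with budget $\lambda$, and let $w_2=\chi(r)e_2(X)\hat u$. We use~\eqref{eq:ito}, together with $|\partial_pg|\leq CR^{2m-1}$ and~\eqref{eq:layer} for $j=4m-2$. The stochastic integral has variance at most $C(T+E^{2m-1})=o(T^2)$. For the control term, the Cauchy--Schwarz inequality gives
\[
\frac1T\int_0^T|\partial_pg(X_t)\,u_t|\,\ind_{\{r_t\leq2\eta\}}\,dt\leq\frac{C\sqrt E}{T}\Big(\eta^{4m-4}E^{2m-1}+\OP(T)\Big)^{1/2}\leq C\eta^{2m-2}+\oP(1).
\]
On $\{r\geq\eta\}$, we have $\partial_pg=E^{m-1/2}r^{2m-1}(N+o(1))$. We treat $f-\cL g$ by Lemma~\ref{lem:split}, and by Lemma~\ref{lem:average} with $F=\pm(f-\cL g)_\infty$. Since $\mu(\cL g)=0$, the result is
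\begin{equation}
\label{eq:decomp}
S_T(f)-\mu(f)=\frac{g(X_T)}{T}+a\int_0^T\chi(r)\,r^{2m}\,dt+\varsigma\int_0^Tr^{2m-1}w_2\,dt+O(\eta^{2m-2})+\oP(1).
\end{equation}
For $u=0$, this shows that $S_T(f)\to\mu(f)$ in probability.

\subsubsection*{Lower bound}

Let $x>0$ and $\lambda>\xi_+x^{1/m}$, with $\xi_+$ finite. There is a pair $(y,v)$ with $\cF_+(y,v)=x$ and $\cJ(y,v)<\lambda$. We approximate $y$ by a smooth positive function, cut it off as in Section~\ref{sec:lower}, approximate $v$, and normalize. We may thus assume that $y=\zeta^{k/2}$, where $\zeta$ is smooth, positive on some interval $(1-L,0]$ and zero before, and that $v\in C_c^\infty(1-L,0)$. We translate these functions so that they end at time $T$.

Let $(Q,P)$ be the periodic orbit, and consider the equation
\begin{equation}
\label{eq:hill}
\Xi''+U''(Q)\,\Xi=e_2(Q,P).
\end{equation}
The homogeneous equation has the solutions $P$ and $Q+(k/2-1)\tau P$. The second one is unbounded because $k>2$, so the periodic solutions are the multiples of $P$. Since $\langle e_2\,p\rangle=0$, the Fredholm alternative provides a periodic $C^2$ solution $\Xi$ of~\eqref{eq:hill}.

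Define $\ell$ and $\tau$ on $[T-L,T]$ as in~\eqref{eq:ansatz}, choosing $\tau(T)$ so that $(Q,P)(\tau(T))$ maximizes $g_\infty$. Set
\[
\bar q=\ell\,Q(\tau)+A\,\Xi(\tau),\qquad A=\sigma\sqrt E\,v\,\ell^{2-k},
\]
with $A=0$ outside the support of $v$. The function $A$ and its derivatives are $O(E^{1/k}/\omega)$. Therefore, uniformly in time,
\[
\frac{d}{dt}\big(A\,\Xi(\tau)\big)=O(E^{1/k}),\qquad \frac{d^2}{dt^2}\big(A\,\Xi(\tau)\big)=A\,\ell^{k-2}\,\Xi''(\tau)+O(E^{1/k}).
\]
By homogeneity and continuity of $U''$, we also have $U'(\bar q)=U'(\ell Q)+A\,\ell^{k-2}U''(Q)\,\Xi+o(\sqrt E)$. By~\eqref{eq:force} and~\eqref{eq:hill}, the control given by Lemma~\ref{lem:track} on $[T-L,T]$ satisfies
\[
\hat u=\sqrt{\beta/\rho}\,(\dot y+\rho y)\,e_1\big(Q(\tau),P(\tau)\big)+v\,e_2\big(Q(\tau),P(\tau)\big)+\oP(1).
\]
By Lemma~\ref{lem:fast} and $\langle e_1e_2\rangle=0$, its cost divided by $E$ has a limit that is at most $\cJ(y,v)<\lambda$. The term $A\,\Xi$ is negligible in $D_{1/E}X$, so we can pass to the limit in~\eqref{eq:decomp} as in Section~\ref{sec:lower}. Its first three terms tend to
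\[
G_+\,y(T)^{2m},\qquad a\int\chi(y)\,y^{2m}\,dt,\qquad \varsigma\int\chi(y)\,y^{2m-1}v\,dt .
\]
Letting $\eta\to0$ gives $S_T(f)\to\mu(f)+x$ in probability, and Lemma~\ref{lem:budget}(i) concludes.

\subsubsection*{Upper bound}

Take any family with budget $\lambda$. Let $y$ and $v_1$ be given by~\eqref{eq:defy}, and let $v_2=\Pi w_2$, extended by zero. Apply Lemma~\ref{lem:average} to $e_1^2$, $e_2^2$ and $\pm e_1e_2$. Uniformly over blocks $\Delta$ and unit vectors $(c_1,c_2)$, it gives
\[
\frac1\delta\int_\Delta\chi(r)^2(c_1e_1+c_2e_2)^2(X)\,dt\leq1+\oP(1).
\]
On each block we argue as in~\eqref{eq:block}, with $(c_1,c_2)$ parallel to the value of $(v_1,v_2)$. This yields $\|v_1\|_2^2+\|v_2\|_2^2\leq2\lambda+\oP(1)$. The pair $(y_T,v_T)=(y(T+\cdot),v_2(T+\cdot))$ thus satisfies $\cJ(y_T,v_T)\leq\lambda+\oP(1)$.

We now compare~\eqref{eq:decomp} with $\cF_+(y_T,v_T)$. All the following bounds hold w.h.p. For the first term, $g(X_T)/T\leq G_+r_T^{2m}+\eta\leq G_+y(T)^{2m}+C\eta$. The second term is handled by~\eqref{eq:mass}. For the third one, Hölder's inequality and Lemma~\ref{lem:shape} give
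\[
\big\|r^{2m-1}\ind_{\{r\geq\eta\}}-y^{2m-1}\big\|_2\leq C\,\big\|r\ind_{\{r\geq\eta\}}-y\big\|_{4m-2}\leq C\eta^c .
\]
The function $y^{2m-1}$ is bounded in $H^1$, so Poincaré's inequality on the blocks gives $\|y^{2m-1}-\Pi(y^{2m-1})\|_2\leq C\eta^2$. Since $\|w_2\|_2\leq C$, we get $\int r^{2m-1}w_2=\int y^{2m-1}v_2+O(\eta^c)$. Altogether, by~\eqref{eq:FJ},
\[
S_T(f)-\mu(f)\leq\cF_+(y_T,v_T)+C\eta^c\leq\Big(\frac{\lambda+\eta}{\xi_+}\Big)^m+C\eta^c .
\]
We conclude with Lemma~\ref{lem:budget}(ii), as at the end of Section~\ref{sec:upper}.

\section{Discussion}
\label{sec:discussion}

Under Assumption~\ref{as:main}, the rate in Theorem~\ref{th:main} separates into two parts. The cost of an energy profile is the same on every Hamiltonian orbit, because the virial identity fixes the mean kinetic energy. The gain depends on the orbit, and the choice of the orbit is free at this scale: stabilizing it costs $o(E)$, whereas the excursion has a cost of order $E$. This is why a maximum over invariant measures appears, and why no information on the phase portrait is needed.

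Two features have no analogue for independent variables. The speed is not determined by the tails of the observable under $\mu$, as Proposition~\ref{prop:powers} shows. It can also be changed by a term of the potential that is negligible in the tail of $\mu$ at logarithmic scale, as in Proposition~\ref{prop:sharp}.

Several cases are not covered. We have not treated $k\leq2$, where oscillations do not become fast at high energy. For $d\geq2$ and observables whose invariant averages all vanish, the control in the direction $\nabla_pg$ may move the system from one invariant measure to another, and we have no analogue of Theorem~\ref{th:osc}. Finally, when friction acts on some of the momenta only, as in models of heat conduction~\cite{rbt,hm}, the virial identity no longer closes the equation for the energy. Lemma~\ref{lem:budget} remains available there, but the cost of an excursion should then depend on the orbit.

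\appendix
\section{Some classical tools}
\label{sec:appendix}

A family of real random variables $(S_T)$ satisfies an LDP at speed $E_T$, with a lower semicontinuous rate function $I$, if $\liminf E_T^{-1}\log\proba(S_T\in O)\geq-\inf_OI$ for open sets $O$ and $\limsup E_T^{-1}\log\proba(S_T\in F)\leq-\inf_FI$ for closed sets $F$. We call it trivial if $I$ is finite at one point only.

We use Echeverría's theorem~\cite[Theorem~4.9.17]{ek} in the following form. Let $\cL$ be a diffusion operator with continuous coefficients, whose martingale problem is well posed. Then any probability measure $\tilde\mu$ with $\tilde\mu(\cL g)=0$ for all $g\in C_c^\infty$ is invariant.

\begin{lemma}
\label{lem:sobolev}
Inequality~\eqref{eq:sobolev} holds on $H^1(\R)$. Equality holds exactly for multiples of translates of $\cosh((m-1)\rho t)^{-1/(m-1)}$. Any sequence with $\int|y_n|^{2m}=1$ and $J(y_n)\to\xi$ is relatively compact in $H^1(\R)$ up to translations.
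\end{lemma}

\begin{proof}
After the change of time $t\mapsto\rho t$, the problem is to minimize $\int(\dot y^2+y^2)/(\int|y|^{2m})^{1/m}$. The form of the minimizers and the compactness are classical~\cite{nagy,lions}, and we only compute the constant. The function $y_\star=\cosh((m-1)t)^{-1/(m-1)}$ solves $-\ddot y_\star+y_\star=m\,y_\star^{2m-1}$. The minimum is therefore $m(\int y_\star^{2m})^{1-1/m}$, and $\int y_\star^{2m}=\mathrm{B}(\frac12,\frac{m}{m-1})/(m-1)$. Returning to $J$ multiplies the minimum by $\beta\rho^{1/m}/2$, which gives~\eqref{eq:constants}.
\end{proof}

The next lemma is standard in ergodic optimization~\cite{jenkinson}.

\begin{lemma}
\label{lem:ergodic}
Let $F\in C(\Sigma)$ and $F^\star=\max_{\nu\in\cM}\nu(F)$. There is an orbit on $\Sigma$ along which $F$ has forward time average $F^\star$. For every $\eps>0$, there is $h\in C^\infty(\R^{2d})$ such that $F-F^\star\leq\eps+\cA h$ on $\Sigma$.
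\end{lemma}

\begin{proof}
By ergodic decomposition, the maximum is attained at an ergodic measure, and Birkhoff's theorem gives the orbit. For the second claim we may assume, by uniform approximation, that $F$ is the restriction of a smooth function. Let $\Phi_s$ be the Hamiltonian flow. Limits of occupation measures of long orbit segments are invariant, so $\frac1L\int_0^LF\circ\Phi_s\,ds\leq F^\star+\eps/2$ on $\Sigma$ for $L$ large. The $C^1$ function $h=-\int_0^L(1-s/L)\,F\circ\Phi_s\,ds$ satisfies $\cA h=F-\frac1L\int_0^LF\circ\Phi_s\,ds$. It remains to mollify $h$.
\end{proof}

\begin{lemma}
\label{lem:fast}
Let $\zeta$ be continuous on $[t_0,t_1]$ and positive inside, and let $\dot\tau=\omega\,\zeta^{k/2-1}$. Let $F:\R\to\R$ be bounded and continuous. Assume either that $F$ is periodic with mean $\bar F$, or that $\tau(t_0)=0$ and $\frac1L\int_0^LF\to\bar F$ as $L\to+\infty$. Then, for every integrable $\theta$,
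\[
\int_{t_0}^{t_1}\theta(t)\,F(\tau(t))\,dt\xrightarrow[\omega\to+\infty]{}\bar F\int_{t_0}^{t_1}\theta(t)\,dt .
\]
\end{lemma}

\begin{proof}
The change of variable $s=\int_{t_0}^t\zeta^{k/2-1}$ reduces the statement to the case $\zeta=1$. It then holds for indicators of intervals by assumption, and for all $\theta$ by density in $L^1$.
\end{proof}

\end{document}
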